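# Averaged Cramer-Rao Lower Bounds for Phase Retrieval with a Phase Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balan and Bekkerman obtained a Cramer-Rao lower bound (CRLB) for phase retrieval when an oracle supplies the global phase. Their bound contains a matrix that depends on the estimator. This paper removes that matrix, at the price of an average over the signal. Suppose the pseudoinverse $\mathbb I^\dagger$ of the Fisher Information Matrix is Lipschitz, with trace and divergence below explicit thresholds. Then the locally integrated mean square error of every unbiased estimator is at least the integral of $\operatorname{tr}\mathbb I^\dagger$, up to a boundary layer and the dimension-free factor $1+8\|\mathbb I^\dagger\|/\|x\|^2$. Matrix and biased versions are also given. In the class of regular phase invariant models the average cannot be dropped, and its scale has the optimal order in each fixed dimension. For averages over spheres we prove a bound at every noise level. Its best constant, for the error orthogonal to the signal, lies between 2.17 and 2.44 in every dimension $n\ge2$.**

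## I. Introduction

In the *phase retrieval problem* a signal $x\in\mathbb C^n$, $n\geq2$, is estimated from data whose law depends only on the magnitudes $|\langle x,f_k\rangle|$, where $\{f_1,\dots,f_m\}$ is a frame. The standard example is the additive white Gaussian noise (AWGN) model

$$y_k=|\langle x,f_k\rangle|^2+\nu_k,\qquad \nu_k\sim N(0,\sigma^2)\ \text{independent}. \tag{1.1}$$

Such data cannot separate $x$ from $e^{it}x$, so the Fisher Information Matrix (FIM) $\mathbb I$ is singular. Its pseudoinverse is commonly used as a benchmark [14]. Balan and Bekkerman [3] examined this practice when the global phase is corrected by an oracle. They found a lower bound that differs from $\mathbb I^\dagger$ and changes with the estimator. Here we derive bounds for the same setup that require no knowledge of the estimator beyond its bias.

### A. The Measurement Models

Identify $x$ with the vector $\xi\in\mathbb R^{2n}$ of its real and imaginary parts. Let $\mathcal U\subset\mathbb R^{2n}\setminus\{0\}$ be open and invariant under global phases. Let $P(y;\xi)$, $\xi\in\mathcal U$, be probability densities with respect to a $\sigma$-finite measure. We call the model *regular* if:

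1) for each $y$, the function $P(y;\cdot)$ is $C^1$ and invariant under global phases;
2) the FIM $\mathbb I(\xi)=\mathbb E[SS^T]$ is locally bounded, where $S=\nabla_\xi P/P$, with $S=0$ where $P=0$.

The AWGN model is regular. A frame is *phase retrievable* if the magnitudes determine $x$ up to a global phase. For such a frame, every phase invariant likelihood is a function of the magnitudes.

### B. The Oracle-Based Setup

An estimator is a measurable map $y\mapsto o(y)\in\mathbb C^n$. The oracle rotates it to the position closest to $x$:

$$\tilde o(y;x)=\frac{\langle x,o(y)\rangle}{|\langle x,o(y)\rangle|}\,o(y). \tag{1.2}$$

The scalar product is linear in its first argument, and the factor is 1 when $\langle x,o\rangle=0$. The estimator is *unbiased at* $x$ if $\mathbb E[\tilde o]=x$.

It is important to allow bias. Unbiasedness at $tx$, $t>0$, gives $\int|\langle x,o(y)\rangle|P(y;t\xi)\,dy=t\|x\|^2$. If this held for all $x$ and $t$ in the AWGN model, Fatou's lemma as $t\to0$ would force $o=0$ almost everywhere, which is a contradiction. Theorems 3.1 and 3.3 therefore cover biased estimators as well.

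## II. Existing Results

### A. Notations

Let $J$ be the real $2n\times2n$ matrix of multiplication by $i$. Phase invariance gives $\mathbb I J\xi=0$. Set

$$r=\|\xi\|,\qquad d=2n-2,\qquad \Pi=I-r^{-2}\left(\xi\xi^T+J\xi\xi^TJ^T\right).$$

Thus $\Pi$ projects onto the $d$ real directions orthogonal to $\xi$ and $J\xi$, which we call *transversal*. Let $\tilde\omega\in\mathbb R^{2n}$ represent $\tilde o$. Since $\langle x,\tilde o\rangle\geq0$,

$$\tilde\omega=u\xi+w,\qquad u=|\langle x,o\rangle|/r^2,\qquad w=\Pi\tilde\omega .$$

The error, bias, error matrix and mean square error are

$$e=(u-1)\xi+w,\qquad b=\mathbb E[e],\qquad \Sigma=\mathbb E[ee^T],\qquad M=\operatorname{tr}\Sigma .$$

For matrices, $\|\cdot\|$ is the operator norm, $\succeq$ is the Loewner order, and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$.

### B. Existing FIM and CRLB Results

Let $\Phi_k$ be the real matrix of $x\mapsto\langle x,f_k\rangle f_k$. In the AWGN model

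$$\mathbb I(\xi)=\frac4{\sigma^2}\sum_{k=1}^m\Phi_k\xi\xi^T\Phi_k . \tag{2.1}$$

For a phase retrievable frame this matrix has rank $2n-1$ at every $\xi\ne0$ (see [2], [4]).

For an unbiased estimator, under the identifiability and regularity conditions of [3], Theorem 3.3 of that paper reads in our notation

$$\Sigma\succeq(I-\Delta)\,\mathbb I^\dagger(I-\Delta),\qquad \Delta=\mathbb E\left[\frac{J\tilde\omega\,(J\tilde\omega)^T}{ur^2}\right]. \tag{2.2}$$

Because of the factor $1/u$, a small covariance does not make the transversal part of $\Delta$ small. Rare estimates that are almost orthogonal to $x$ can cancel all transversal directions in (2.2).

The orbit Chapman-Robbins inequality of Abbe, Pereira and Singer [1, Theorem III.2] also depends on the estimator, through its mean under one signal after alignment to another. The exact bound of Khan and Chirikjian on homogeneous spaces [11] contains a matrix analogous to $\Delta$. Smith [16] and Boumal [5] replace such a matrix by a curvature expansion for small errors. Oller and Corcuera [13] and Xavier and Barroso [17] use curvature comparison, which in positive curvature requires a restriction on the size of the error. Integrated inequalities were developed by Gill and Levit [9] and, on manifolds, by Corcuera and Oller [6] and Jupp [10].

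We borrow from [9] the integration by parts against a matrix field. The additional step is to apply it to a modified error that has no singularity at $u=0$. The resulting inequalities neglect no terms and do not restrict the range of the estimator.

## III. Main Results

Fix a compact set $\Omega\subset\mathcal U$ and a positive, locally Lipschitz weight $\mu$ on $\mathcal U$. A *test field* is a Lipschitz field of symmetric matrices $A(\xi)\succeq0$ that vanishes outside $\Omega$ and satisfies $AJ\xi=0$. Write

$$D=\mu^{-1}\operatorname{div}(\mu A).$$

The main example is $\mathbb I^\dagger$ times a cutoff. Note that $2A-A\mathbb IA=\mathbb I^\dagger$ wherever $A=\mathbb I^\dagger$.

**Theorem 3.1:** Consider a regular model, a test field $A$, and any estimator with $\int_\Omega M\,d\xi<\infty$.

(a) At every noise level,

$$\int_\Omega\left[\Sigma+\frac{12\|A\|+2r\|D\|}{r^2}\,\big(M+r\|b\|\big)\,I\right]\mu\,d\xi\ \succeq\ \int_\Omega(2A-A\mathbb IA)\,\mu\,d\xi. \tag{3.1}$$

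(b) Let $0<\gamma\le\frac12$. If $\operatorname{tr}A\le\gamma^3r^2/8$ and $\|D\|\le\gamma r/8$ almost everywhere, then

$$\int_\Omega\left(1+(2+11\gamma)\frac{\|A\|}{r^2}\right)M\,\mu\,d\xi\ \ge\ \int_\Omega\Big[\operatorname{tr}(2A-A\mathbb IA)-2\langle b,D\rangle\Big]\mu\,d\xi. \tag{3.2}$$

(c) For no $\gamma$ does (b) remain true, for all $n$ and all regular models, with a constant smaller than 2 in place of $2+11\gamma$.

The correction in (3.2) involves the operator norm of $A$ rather than its trace. For unbiased estimators, the derivatives of $A$ and $\mu$ enter (b) only through its hypothesis. This permits very small averaging sets.

**Corollary 3.2:** (a) Consider a regular model. Let $\Omega_0$ be compact and let $\Omega\subset\mathcal U$ be its closed $\delta$-neighborhood, $\delta>0$. Suppose that on $\Omega$ the field $\mathbb I^\dagger$ is Lipschitz and

$$\operatorname{tr}\mathbb I^\dagger\le r^2/64,\qquad\|\operatorname{div}\mathbb I^\dagger\|\le r/32,\qquad 32\|\mathbb I^\dagger\|/r\le\delta .$$

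Then every estimator that is unbiased on $\Omega$ satisfies

$$\int_\Omega\left(1+\frac{8\|\mathbb I^\dagger\|}{r^2}\right)M\,d\xi\ \ge\ \int_{\Omega_0}\operatorname{tr}\mathbb I^\dagger\,d\xi. \tag{3.3}$$

(b) Consider the AWGN model with a fixed phase retrievable frame, and let $\sigma\to0$. Let $B_\sigma$ be balls with a fixed center $\xi_0\neq0$ and radii $R_\sigma\to0$ such that $R_\sigma/\sigma^2\to\infty$. For any estimators with $\sup_{B_\sigma}\|b\|=o(R_\sigma)$, the mean of $M$ over $B_\sigma$ is at least $(1-o(1))\operatorname{tr}\mathbb I(\xi_0)^\dagger$. If this mean is $O(\sigma^2)$, then the mean of $\Sigma$ is $\succeq\mathbb I(\xi_0)^\dagger-o(\sigma^2)I$.

The next result requires neither smallness nor smoothness of $\mathbb I^\dagger$. On the unit sphere of $\mathbb C^n$, with its uniform probability measure, put $c(x)=|x_1|$. For a phase invariant $C^1$ probability density $q$ define

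$$\mathcal I(q)=\int\frac{\|\nabla q\|^2}{q},\qquad H(q)=\frac{d\,(\mathbb E_qc)^2}{\mathbb E_q[1-c^2]},\qquad \kappa_n=\sup_q\left(H(q)-\frac{\mathcal I(q)}d\right).$$

**Theorem 3.3:** For every $n\ge2$ we have $2.17<\kappa_n<2.44$. Moreover:

(a) Consider a regular model such that $\mathcal U$ contains the sphere $\|\xi\|=r$. Let $\overline M$, $W$, $\bar u$ and $T$ be the means over this sphere of $M$, $\mathbb E\|w\|^2$, $\mathbb Eu$ and $\operatorname{tr}(\Pi\mathbb I\Pi)$. Every estimator with $\overline M<\infty$ satisfies

$$\overline M\ \ge\ W\ \ge\ \frac{\bar u^2d^2}{T+\kappa_nd/r^2}. \tag{3.4}$$

For an unbiased estimator, $\bar u=1$.

(b) Let $0\le\kappa<\kappa_n$ and $r=1$. For every sufficiently large $T$ there are a regular model with this value of $T$ and an estimator, unbiased at all $\xi\neq0$, with $W<d^2/(T+\kappa d)$.

(c) For all large $n$ there are a regular model and an estimator, unbiased at all $\xi\ne0$, with $\overline M<d^2/(T+2.17\,d)$ at $r=1$.

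In this sense the oracle is worth $\kappa_n/r^2$ units of Fisher information per transversal direction. Part (c) shows that the constant 2 from Theorem 3.1 does not persist when the total error is large. For the AWGN model, (2.1) gives

$$T=\frac{4r^2(n-1)}{\sigma^2n(n+1)}\sum_{k=1}^m\|f_k\|^4 .$$

The last result shows that averaging is necessary.

**Theorem 3.4:** Fix $n\ge2$ and $0<\eta<1$. There are an open cone $\mathcal C$, a unit vector $\xi_0\in\mathcal C$ and $c_0>0$ with the following property. For every sufficiently small $\lambda>0$ there are a regular model on $\mathbb R^{2n}\setminus\{0\}$, an estimator unbiased at all $\xi\ne0$, and a constant $\lambda'\in(0,\lambda]$, such that

$$\mathbb I^\dagger=\lambda r^2\Pi+\lambda'\xi\xi^T\ \text{ on }\mathcal C,\qquad\text{and}\qquad M\le\eta\operatorname{tr}\mathbb I^\dagger\ \text{ for }\|\xi-\xi_0\|\le c_0\lambda .$$

Corollary 3.2(a) applies to these models near $\xi_0$ with $\delta=O(\lambda)$. Hence, for fixed $n$, the pseudoinverse bound holds asymptotically on small balls of radius $R$ with $R/\lambda\to\infty$, while it can fail by any prescribed factor on balls of radius comparable to $\lambda$.

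## IV. Proofs of the Main Results

### A. Proof of Theorem 3.1

We use two cutoff functions, specified below. Each is a Lipschitz, piecewise $C^1$ function $\chi:[0,\infty)\to[0,1]$, equal to 1 on $[1,\infty)$, such that $\chi(u)/u$ extends to a Lipschitz function on $[0,\infty)$. Put

$$V=\chi(u)e,\qquad g=1-\chi(u),\qquad\lambda=\|A\|,\qquad \mathcal E[\,\cdot\,]=\int_\Omega\mathbb E[\,\cdot\,]\,\mu\,d\xi .$$

Fix $y$. The vector $ur^2\tilde\omega$ represents $\langle x,o\rangle o$, so it is linear in $\xi$. Hence $V=(\chi/u)\,u\tilde\omega-\chi\xi$ is locally Lipschitz in $\xi$, including across $u=0$. Where $u>0$, direct differentiation gives

$$\nabla|\langle x,o\rangle|=\tilde\omega,\qquad\partial_\xi\tilde\omega=\frac{J\tilde\omega(J\tilde\omega)^T}{ur^2},\qquad\nabla u=\frac{w-u\xi}{r^2}.$$

Since $AJ\xi=0$, the matrix $G=(\partial_\xi V)A$ equals, for almost every $\xi$,

$$G=-\chi A+\frac{\chi}{ur^2}Jw(AJw)^T+\frac{\chi}{r^2}J\xi(AJw)^T+\frac{\chi'}{r^2}\,e\,\big(A(w-u\xi)\big)^T. \tag{4.1}$$

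If $o(y)=0$, both sides vanish.

The field $\mu A$ is Lipschitz with compact support, and $PS=\nabla P$. Integrating by parts in $\xi$ and then integrating in $y$ gives

$$\mathcal E[V(AS)^T]=-\mathcal E[G+VD^T].$$

Fubini's theorem applies because $\|G\|\le C(1+\|e\|^2)$, while $D$ and $\mathbb I$ are bounded on $\Omega$. Expanding $\mathcal E[(V-AS)(V-AS)^T]\succeq0$ now yields

$$\mathcal E[VV^T]\ \succeq\ -\mathcal E\left[G+G^T+VD^T+DV^T+A\mathbb IA\right]. \tag{4.2}$$

*Part (a).* Take $\chi(u)=\min(1,2u)$ and put $t=\|e\|/r\ge|1-u|$. Then $\chi/u\le2$ and $g\le(1-u)_+^2\le\min(t,t^2)$. The derivative $\chi'$ vanishes for $u>\frac12$. For $u<\frac12$ it equals 2, and $\|w-u\xi\|\le\|e\|$.

Fix a unit vector $\zeta$ and define the linear functional

$$\ell(e)=r^{-2}\langle\zeta,J\xi\rangle\langle AJ\Pi e,\zeta\rangle+\langle\zeta,e\rangle\langle\zeta,D\rangle .$$

Its norm is at most $\lambda/r+\|D\|$. By (4.1),

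$$\begin{aligned}-\zeta^T(G+VD^T)\zeta&\ge\zeta^TA\zeta-g\lambda-4\lambda t^2-\ell(e)-g|\ell(e)|\\&\ge\zeta^TA\zeta-(6\lambda+r\|D\|)\,t^2-\ell(e).\end{aligned}$$

We have $\mathbb E\ell(e)=\ell(b)$ and $VV^T\preceq ee^T$. Substitution in (4.2) proves (3.1).

*Part (b).* Put $u_0=1-\gamma$, $k=(1-u/u_0)_+$ and $\chi=1-k^2$. The third term of (4.1) has trace zero. Taking the trace in (4.2) gives

$$\mathcal E\|e\|^2\ge\mathcal E\big[\operatorname{tr}(2A-A\mathbb IA)-2\langle e,D\rangle+Z\big],$$

where

$$Z=(1-\chi^2)\|e\|^2-2g\operatorname{tr}A-2g\|e\|\|D\|-\frac{2\lambda}{r^2}\left(\frac\chi u\|e\|^2+\chi'\|e\|\|w-u\xi\|\right).$$

Set $a=\lambda/r^2\le\gamma^3/8$. It suffices to prove $Z\ge-(2+11\gamma)a\|e\|^2$. For $u\ge u_0$ this follows from $Z\ge-2a\|e\|^2/u_0$ and $1/u_0\le1+2\gamma$.

For $u<u_0$ we have $\|e\|\ge\gamma r$. Hence

$$2\operatorname{tr}A\le\tfrac18\|e\|^2,\qquad2\|e\|\|D\|\le\tfrac14\|e\|^2,\qquad\|w-u\xi\|\le\|e\|/\gamma .$$

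Also $1-\chi^2\ge g=k^2$, $\chi/u=(1+k)/u_0$ and $\chi'=2k/u_0$. Minimizing a quadratic in $k$, we get

$$\frac Z{\|e\|^2}\ge\frac{k^2}2-\frac{2a}{u_0}\left(1+k+\frac{2k}\gamma\right)\ge-\frac{2a}{u_0}-\frac{2a^2(2+\gamma)^2}{\gamma^2u_0^2}.$$

Since $(2+\gamma)^2/u_0^2\le25$, the right side is at least $-(2+4\gamma+\frac{25}4\gamma)a$. This proves (3.2).

*Part (c).* Observe $y=e^{it}x+\sigma N$, where $t$ is uniform and $N$ is standard Gaussian in $\mathbb R^{2n}$. Take $o(y)=y$. Then $\tilde\omega=X\xi/r+w$, where $X$ has the law of $|r+\sigma(N_1+iN_2)|$ and $w\sim N(0,\sigma^2\Pi)$ is independent of $X$.

Let $\psi=I_1/I_0$ be the ratio of modified Bessel functions. The score satisfies $\sigma^2S=\psi(rX/\sigma^2)\tilde\omega-\xi$. The radial Fisher information is at most $\sigma^{-2}$, its value when $t$ is also observed. Uniformly for $\frac12\le r\le2$, with remainders independent of $n$,

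$$f(r):=\mathbb EX-r=\frac{\sigma^2}{2r}+O(\sigma^4),\qquad f'(r)=O(\sigma^2),\qquad\mathbb E\,\psi(rX/\sigma^2)^2=1-\frac{\sigma^2}{r^2}+o(\sigma^2).$$

These follow from Taylor expansion of the modulus and from $\psi(s)=1-\frac1{2s}+O(s^{-2})$. Consequently

$$b=f\xi/r,\qquad M=(d+1)\sigma^2+O(\sigma^4),\qquad\sigma^2\operatorname{tr}\mathbb I\le1+d\,\mathbb E\psi^2 .$$

Take $\Omega=\{\frac12\le r\le2\}$, $\mu=\exp(-|r-1|/\sigma)$ and $A=\theta(r)\sigma^2(\Pi+\xi\xi^T/r^2)$, with a fixed cutoff $\theta$ equal to 1 near $r=1$. For fixed $n$ we have $D=O(\sigma)$, so the hypotheses of (b) hold for small $\sigma$. Integration by parts turns the bias term of (3.2) into $2\int\theta\sigma^2(d\,f/r+f')\mu\,d\xi$.

After normalization, $\mu$ concentrates at $r=1$ and gives exponentially small mass to $\{\theta\ne1\}$. Suppose (3.2) holds with a constant $\kappa$ in place of $2+11\gamma$. The terms of order $\sigma^2$ cancel, and those of order $\sigma^4$ give $\kappa(d+1)\ge2d-C$, with $C$ absolute. Letting $n\to\infty$ gives $\kappa\ge2$. ∎

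### B. Proof of Corollary 3.2

We may assume $\int_\Omega M<\infty$. Take $\mu=1$, $\gamma=\frac12$, $\theta=(1-\operatorname{dist}(\xi,\Omega_0)/\delta)_+$ and $A=\theta\,\mathbb I^\dagger$. Then

$$\|D\|\le\|\operatorname{div}\mathbb I^\dagger\|+\|\mathbb I^\dagger\|/\delta\le r/16,\qquad2A-A\mathbb IA=(2\theta-\theta^2)\mathbb I^\dagger\succeq1_{\Omega_0}\mathbb I^\dagger .$$

So (3.2) implies (3.3).

For (b), the matrix $\sigma^{-2}\mathbb I^\dagger$ is independent of $\sigma$. It is smooth near $\xi_0$ because (2.1) has constant rank. Fix $s\in(0,1)$ and use the same field with $\Omega=\overline{B_\sigma}$ and $\delta=sR_\sigma$. Then $A=O(\sigma^2)$, $D=O(\sigma^2/R_\sigma)\to0$, and all bias terms are $o(\sigma^2)$. Inequalities (3.2) and (3.1) give the two claims up to the volume ratio $(1-s)^{2n}$. Now let $s\to0$. ∎

### C. Proof of Theorem 3.3

*Upper bound on $\kappa_n$.* This is an uncertainty inequality, related to those on real spheres [15]. We use the classical method of completing a square with a solution of a Riccati equation. The function $\psi=I_1/I_0$ satisfies $\psi'+\psi/t=1-\psi^2$. Thus $v(t)=t(1-\psi(t))$ satisfies

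$$v'=1-2v+v^2/t .$$

Put $L=1.7-\sqrt{1.19}\in(0.609,0.61)$, so that $1-2L+L^2/1.7=0$. At a point where $v=L$, we have $v'>0$ if $t<1.7$ and $v'<0$ if $t>1.7$. The power series give $I_0(1.7)<1.8640$ and $I_1(1.7)>1.1963$, whence $v(1.7)<0.609<L$. On either side of $1.7$, the nearest point with $v=L$ would have a derivative of the wrong sign. Therefore

$$t\,\psi(t)\ge t-L\qquad(t\ge0). \tag{4.3}$$

On the unit sphere, $\|\nabla c\|^2=1-c^2$, and the Laplacian of $c$ is $(1-c^2)/c-dc$ where $c>0$. For $\ell>0$ the field $V=\ell\,\psi(\ell c)\nabla c$ is smooth on the whole sphere, because $\psi(t)/t$ is an even analytic function. The Riccati equation gives

$$\|V\|^2+\operatorname{div}V=\ell^2(1-c^2)-d\,\ell c\,\psi(\ell c).$$

If $\mathcal I(q)<\infty$, integration by parts and (4.3) yield

$$0\le\mathbb E_q\Big\|V-\frac{\nabla q}{2q}\Big\|^2\le\ell^2\,\mathbb E_q[1-c^2]-d\,\ell\,\mathbb E_qc+dL+\frac{\mathcal I(q)}4 .$$

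Minimizing over $\ell$ gives $H(q)-\mathcal I(q)/d\le4L<2.44$.

*Lower bound on $\kappa_n$.* Take $q_*\propto\varphi^2$ with $\varphi=1+nc^2$. Under the uniform measure $c^2$ has the law $\mathrm{Beta}(1,n-1)$. Its moments give

$$\int\varphi^2=\frac{5n+3}{n+1},\qquad\int(1-c^2)\varphi^2=\frac{(n-1)(5n+2)}{n(n+2)},\qquad\frac{\mathcal I(q_*)}d=\frac{8n}{5n+3},$$

$$\int c\,\varphi^2=\frac{\Gamma(\frac32)\Gamma(n)}{\Gamma(n+\frac12)}\cdot\frac{31n^2+26n+3}{(2n+1)(2n+3)} .$$

By the Wallis inequality $\Gamma(n+1)^2>(n+\frac14)\Gamma(n+\frac12)^2$,

$$H(q_*)>\frac\pi2\cdot\frac{(4n+1)(n+1)(n+2)(31n^2+26n+3)^2}{4n(2n+1)^2(2n+3)^2(5n+2)(5n+3)}\ge\frac{961\pi}{800}\cdot\frac{5n+2}{5n+3}.$$

After clearing denominators, the last step is the inequality

$$48980n^6+91716n^5+57824n^4-57n^3-1792n^2+6504n+1800\ge0,$$

which holds for $n\geq1$. Since $\mathcal I(q_*)/d=\frac85-\frac{4.8}{5n+3}$ and $\frac{961\pi}{800}<4.8$, we conclude

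$$H(q_*)-\mathcal I(q_*)/d>\tfrac{961\pi}{800}-\tfrac85>2.173 . \tag{4.4}$$

*Part (a).* Rescale to $r=1$. Draw $\xi$ uniformly from the sphere and let $q_y$ be its conditional density given $y$. The mean of $\mathcal I(q_y)$ is $T$. Given $y$, rotate the coordinates so that $o(y)=(\ell,0,\dots,0)$ with $\ell\ge0$. Then $u=\ell c$ and $\|w\|^2=\ell^2(1-c^2)$. By the definition of $\kappa_n$,

$$d^2\,\big(\mathbb E[u\mid y]\big)^2\le\mathbb E\big[\|w\|^2\mid y\big]\,\big(\mathcal I(q_y)+\kappa_nd\big).$$

Take square roots, average over $y$, and apply the Cauchy-Schwarz inequality to obtain (3.4).

*Part (b).* Choose $q_1$ and $p\in(0,1)$ with $(1-p)(H(q_1)-\mathcal I(q_1)/d)>\kappa$. Let $q_2\propto c^{2k}$ with real $k\ge1$. Under $q_2$ the variable $c^2$ is $\mathrm{Beta}(k+1,n-1)$. Thus

$$\mathcal I(q_2)=2kd,\qquad\mathbb E_{q_2}[1-c^2]=\frac{n-1}{n+k},\qquad(\mathbb E_{q_2}c)^2\ge\frac1{\mathbb E_{q_2}c^{-2}}=\frac k{n+k-1}.$$

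In particular $H(q_2)\ge\mathcal I(q_2)/d$.

The observation has three parts:

- a label $j\in\{1,2\}$ with probabilities $p_1=1-p$ and $p_2=p$;
- a unitary matrix $Q$ with density $q_j(Q^*x/r)$ with respect to Haar probability measure;
- an independent variable $\tau=r\exp(\sqrt\varepsilon N-\varepsilon/2)$, with $N$ standard normal.

This model is regular on $\mathbb R^{2n}\setminus\{0\}$. At $r=1$ it has $T=(1-p)\mathcal I(q_1)+2pkd$, which takes every large value as $k$ varies.

Let $o$ be $\tau\ell_j$ times the first column of $Q$. Here $\ell_j$ is proportional to $\mathbb E_{q_j}c/\mathbb E_{q_j}[1-c^2]$, normalized by $\sum_jp_j\ell_j\mathbb E_{q_j}c=1$. Then $\mathbb Eu=1$. Invariance under the unitary maps that fix $x$ gives $\mathbb Ew=0$, so the estimator is unbiased. At $r=1$,

$$W=\frac{d\exp(\varepsilon)}{\sum_jp_jH(q_j)},\qquad\sum_jp_jH(q_j)>\frac Td+\kappa . \tag{4.5}$$

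A small enough $\varepsilon$ gives (b).

*Part (c).* Use $q_1=q_*$, $p=1/2000$, $k=1$ and $\varepsilon=1/n$. Then $T/d\le2$, and by (4.4) the relation (4.5) holds with $\kappa=2.171$. Since $p_j\ell_j\mathbb E_{q_j}c\le1$,

$$\mathbb Eu^2\le\exp(\varepsilon)\sum_j\frac{\mathbb E_{q_j}c^2}{p_j(\mathbb E_{q_j}c)^2}.$$

The moment formulas above show that $\mathbb E_{q_j}c^2$ and $(\mathbb E_{q_j}c)^2$ both have order $1/n$. Hence

$$\overline M=W+\operatorname{Var}u\le\frac d{T/d+2.171}+O(1),$$

which is less than $d/(T/d+2.17)$ for large $n$. ∎

### D. Proof of Theorem 3.4

The estimator will usually return the fixed vector $x_0=(1,0,\dots,0)$, and occasionally a vector almost orthogonal to it. The effect of such outliers is familiar from the study of Fréchet means with mass near the cut locus [7], [8]. Here we must also achieve exact unbiasedness and a prescribed FIM. Constants $C$ and $C_0$ depend only on $n$.

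*Step 1: the possible outputs.* For $x_1\ne0$ put $z=(x_2,\dots,x_n)/x_1\in\mathbb C^{n-1}\cong\mathbb R^d$. We work on the cone $\|z\|<t_0$. The parameters are chosen in the following order: $K\ge1$ large, $t_0\le1/(2K)$ small, and $0<\varepsilon\le t_0$.

For a random vector $Y$ let $R_Y(z)=\mathbb E|\langle x,Y\rangle|/r$. If $\langle x,Y\rangle\ne0$ almost surely, then the mean of $Y$ after the alignment (1.2) is $\nabla_\xi(rR_Y)$.

Let $v_1,\dots,v_d$ be a real orthonormal basis of $\mathbb C^{n-1}$, and put

$$s=\sqrt{\varepsilon^2+\|z\|^2},\qquad h=s-\varepsilon+\varepsilon/K\le s .$$

We use the following outputs $Y_j$ and weights $a_j$. The functions $\theta_i(z)$ are determined in Step 2.

| Output $Y_j$ | Function $R_j$ | Weight $a_j$ |
|---|---|---|
| $x_0$ | $R_0=(1+\lVert z\rVert^2)^{-1/2}$ | $a_0=1$ |
| circular Gaussian with covariance $\frac4\pi\operatorname{diag}(\varepsilon^2,1,\dots,1)$ | $R_*=sR_0$ | $a_*=\varepsilon/(1-\varepsilon^2)$ |
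| $(1,\pm Kv_i)$ | $R_i^\pm=\lvert1\pm K\langle z,v_i\rangle\rvert R_0$ | $a_i^\pm=(h/K)(1\pm\theta_i)$ |

*Step 2: cancelling the transversal bias.* We require $\sum_ja_j\nabla_zR_j=0$. Since $\nabla R_0+a_*\nabla R_*=-(s-\varepsilon)R_0^3\,z/s$, this is the linear system

$$\sum_i\theta_i\frac{\nabla R_i^+-\nabla R_i^-}K=\frac{s-\varepsilon}h\,\frac zs\,R_0^3-\sum_i\frac{\nabla R_i^++\nabla R_i^-}K . \tag{4.6}$$

The matrix on the left and the last sum are smooth and independent of $\varepsilon$. At $z=0$ they equal $2I$ and $0$. The first term on the right has norm at most 1. So for small $t_0=t_0(n,K)$ there is a smooth solution with $\|\theta\|\le\frac34$.

Shrink $t_0$ so that the inverse matrix and the last sum have norm at most 1, and their derivatives have norm at most $1/(2t_0)\le1/s$. Differentiating the solution gives

$$\|\nabla\theta\|\le C\left(\frac1s+\frac{\|\nabla s\|}h\right).$$

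Since $\|\nabla s\|^2=(s^2-\varepsilon^2)/s^2\le2h/s$, it follows that

$$\|\nabla a_i^\pm\|\le\frac CK\sqrt{\frac hs}\le\frac CK,\qquad\frac{\|\nabla a_i^\pm\|^2}{a_i^\pm}\le\frac C{K\varepsilon}. \tag{4.7}$$

Put $p_j=a_j/\sum_la_l$ and $F=\sum_jp_jR_j$. Then $F\ge1/C$. Moreover $\nabla F=\sum_jR_j\nabla p_j$, so $\|\nabla F\|\le C/K$.

Observe a label $j$ with probabilities $p_j(z)$, the vector $Y_j$, and an independent variable

$$\tau=(r/F)\exp(\sqrt\varepsilon N-\varepsilon/2),$$

with $N$ standard normal. By (4.6), the aligned mean of the selected output is $F\xi/r$. Hence $o=\tau Y_j$ is unbiased on the cone.

*Step 3: the error near $x_0$.* If $\|z\|\le\varepsilon/\sqrt K$, then $h\le2\varepsilon/K$ and $a_i^\pm\le4\varepsilon/K^2$. Thus $\sum_jp_j\mathbb E\|Y_j\|^2\le1+C\varepsilon$ and $F\ge p_0R_0\ge1-C\varepsilon$. For small $\varepsilon$, unbiasedness gives

$$M=\mathbb E\|o\|^2-r^2\le C\varepsilon r^2 . \tag{4.8}$$

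*Step 4: the FIM.* The differential of $\xi\mapsto z$ annihilates $\xi$ and $J\xi$ and has norm at most $C/r$. The information in the label is controlled by (4.7). Given the label, $Y_j$ carries none. The variable $\tau$ contributes $\varepsilon^{-1}\zeta\zeta^T$, with $\zeta=\nabla_\xi\log(r/F)$. Altogether the FIM $\mathbb I_0$ of these observations satisfies

$$\mathbb I_0\preceq\frac{C_0}{K\varepsilon r^2}\,\Pi+\frac2{\varepsilon r^4}\,\xi\xi^T .$$

Set $\lambda=K\varepsilon/(2C_0)$ and $\lambda'=\varepsilon/4$. Then

$$\frac{\Pi}{\lambda r^2}+\frac{\xi\xi^T}{\lambda'r^4}-\mathbb I_0$$

defines a smooth Riemannian metric in the coordinates $(r,z)$. By Nash's theorem [12], every smooth Riemannian manifold has a smooth isometric embedding $\Psi$ into a Euclidean space. Observe also $\Psi(r,z)$ plus independent standard Gaussian noise, and let the estimator ignore it. The total FIM now has pseudoinverse $\lambda r^2\Pi+\lambda'\xi\xi^T$.

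For large $K$ we have $\lambda'\le\lambda$, and (4.8) gives $M\le\eta\lambda r^2\le\eta\operatorname{tr}\mathbb I^\dagger$. The set $\|z\|\le\varepsilon/\sqrt K$ contains a ball of radius $c_0\lambda$ about the point $\xi_0$ representing $x_0$, with $c_0=c_0(n,K)$.

*Step 5: extension to all signals.* Choose a smooth angle $\phi(z)$ equal to 0 for $\|z\|\le t_0/3$ and to $\pi/2$ for $\|z\|\ge2t_0/3$. Extend it by $\pi/2$ to $x_1=0$. With probability $\cos^2\phi$, use the model and estimator just constructed. Otherwise use a model and unbiased estimator from Theorem 3.3(b). Record which choice was made.

The FIM of this choice is $4\nabla\phi\nabla\phi^T$, so the combined model is regular. The estimator is unbiased at all $\xi\ne0$, and nothing has changed on $\mathcal C=\{\|z\|<t_0/3\}$. ∎

## V. Conclusion

After averaging over the signal, the estimator-dependent matrix $\Delta$ of [3] can be eliminated. When $\mathbb I^\dagger$ is small and varies slowly, it bounds the local mean square error of unbiased estimators up to a boundary layer and a dimension-free factor. On spheres a bound holds at every noise level, with optimal constant $\kappa_n\in(2.17,2.44)$ for the transversal error.

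These bounds are not pointwise, and Theorem 3.4 shows that the FIM alone cannot give a pointwise bound comparable to $\operatorname{tr}\mathbb I^\dagger$. All optimality statements refer to the class of regular models. They do not exclude stronger bounds for a particular frame and noise law.
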